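\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Simp}{\operatorname{Simp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Consensus Conditions and Optimal Worst-Case Rates for Weighted Median Opinion Dynamics with Higher-Order Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted median opinion dynamics with higher-order effects, each agent mixes a fixed bias, a median of its neighbors' opinions and a median of group averages. For populations with both opinionated and unopinionated agents, the known consensus condition is only sufficient and assumes a common bias. This work gives exact conditions, with ties in both medians resolved toward the agent's own opinion. If at least one agent is opinionated, consensus is reached from every initial state if and only if the biases coincide and no set of unopinionated agents is closed under both kinds of influence. The condition can be tested in polynomial time. It comes with an explicit error bound that a worst-case system attains at every time step. For arbitrary biases, a bound of the same form holds whenever the equilibrium is unique, and necessary and sufficient conditions are given for uniqueness and for the convergence of all trajectories. If the pairwise network is reciprocal and no unopinionated agent ignores it, every trajectory approaches an orbit of period one or two, whatever the groups and biases. An example shows that consensus can take time exponential in the number of agents on an unweighted complex of bounded degree.
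\end{abstract}

\section{Introduction}
Opinion dynamics asks how repeated local influence produces agreement or lasting disagreement, and how long this takes. In the models of French \cite{french} and DeGroot \cite{degroot}, agents average their neighbors' opinions. Friedkin and Johnsen \cite{fj} added an attachment to a fixed bias.

Mei et al.\ replaced the average by a weighted median \cite{mei22} and analyzed asynchronous updates through cohesive sets \cite{mei24}. Han et al.\ treated continuous time and showed that the median map is nonexpansive \cite{han}. Zhang et al.\ studied synchronous updates with biases \cite{zhang}. For a common bias, they proved that consensus holds exactly when no cohesive set consists of unopinionated agents. More recently, Cheng and Mei obtained an exact consensus criterion for populations in which each agent uses either a mean or a median \cite{cheng}. Their agents have no biases, and all have positive inertia, which forces convergence.

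Chen et al.\ introduced higher-order effects by letting each agent also respond to a median of the average opinions of simplices \cite{chen}. For a common bias they proved consensus under two simultaneous structural hypotheses \cite[Thm.~III.1]{chen}. For fully opinionated populations they proved exponential convergence under an inequality between anchoring and sensitivity \cite[Thm.~III.2]{chen}. They asked for a necessary and sufficient consensus condition, and whether a partially opinionated system converges when the biases differ.

A pairwise median commutes with every increasing change of the opinion scale, so it can be studied one threshold at a time. Group averages destroy this property and couple different opinion levels. We handle the coupling in two ways. Eliminating agents level by level, starting from the lowest equilibrium opinion, gives global error bounds that do not depend on the biases. Bending the opinion scale convexly and concavely shows that any persistent oscillation can be detected within a single level of a single equilibrium.

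The contributions are as follows. 1) When some agent is opinionated, consensus is characterized exactly, and the optimal worst-case error at every time is found in terms of three parameters of the system (Theorem~\ref{T1}). 2) In the same setting with arbitrary biases, uniqueness of the equilibrium is characterized and shown to imply a bound of the same form. In particular, the inequality assumed in \cite[Thm.~III.2]{chen} is unnecessary (Theorem~\ref{T2}). 3) For all parameter values, convergence of every trajectory is characterized by a finite test (Theorem~\ref{T3}). 4) If the pairwise network is reciprocal and no unopinionated agent ignores it, no higher-order structure can produce a period above two (Theorem~\ref{T4}).

Several ideas come from earlier work. The elimination procedure extends that of \cite[Lem.~4.3]{zhang}. Local tests for uniqueness of fixed points of monotone nonexpansive maps are due to Akian, Gaubert and Nussbaum \cite{agn}, Akian, Gaubert and Hochart \cite{agh}, and Lins \cite[Thm.~6.4]{lins21}. The qualitative parts of Theorems~\ref{T1} and~\ref{T2} are explicit tests of this kind; we add the reduction to one opinion level and the optimal global bound. We also use the asymptotic periodicity of nonexpansive maps \cite{sine,ln}, the linear convergence of piecewise affine ones \cite{lins22}, and the energy and doubling arguments for binary threshold networks \cite{go,gfp,bg}.

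Section~\ref{S2} fixes notation. Sections~\ref{S3A} and~\ref{S3B} recall the model. Sections~\ref{S3C}, \ref{S3D} and~\ref{S3E} treat a common bias, distinct biases and conditions on the pairwise network. Section~\ref{S4} gives examples and Section~\ref{S5} concludes. The lemmas are proved in the Appendix.

\section{Notation}\label{S2}
1. Simplicial Complexes: The agents form the vertex set $V=\{1,\dots,n\}$ of a complex with simplices $\delta_1,\dots,\delta_l$, called environments. For $P\subseteq V$, let $\Simp(P)=\{k:\delta_k\subseteq P\}$. All results hold for any finite list of nonempty subsets $\delta_k\subseteq V$, with repetitions allowed.

2. Vectors: We write $\|\cdot\|$ for the infinity norm, $\dist$ for the associated distance, $\one$ for the all-ones vector, and $s_+=\max\{s,0\}$. Inequalities and scalar functions act on vectors componentwise, and $[p,q]=\{x:p\le x\le q\}$. For matrices $W=(w_{ij})$ and $M=(m_{ik})$, put $w_i(S)=\sum_{j\in S}w_{ij}$ and $m_i(Q)=\sum_{k\in Q}m_{ik}$.

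3. Weighted Median:
\begin{definition}
Let the weights $\omega_j\ge0$ sum to one. A real number $v$ is a weighted median of a vector $y$ if each of the sets $\{j:y_j<v\}$ and $\{j:y_j>v\}$ has weight at most $1/2$.
\end{definition}
The weighted medians form a nonempty compact interval. If $v<v'$ are both medians, then $\{j:y_j\le v\}$ has weight exactly $1/2$. We call the weights \emph{tie-free} if no set has weight $1/2$. In that case the median is unique, and a set of weight above $1/2$ is called a \emph{majority}.

\section{Weighted Median Opinion Dynamics under Environmental Influence}
\subsection{Model Setup}\label{S3A}
We use the model of \cite{chen}, which has three row-stochastic matrices. The matrix $A\in\R^{l\times n}$ has $a_{kj}>0$ exactly when $j\in\delta_k$, and $(Ax)_k$ is the opinion of environment $k$ in state $x\in\R^n$. The matrix $W\in\R^{n\times n}$ holds the weights that agents give to one another, and $M\in\R^{n\times l}$ holds those they give to environments.

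Agent $i$ has a bias $u_i$, an anchoring coefficient $\lambda_i\in[0,1]$ and an environmental sensitivity $\gamma_i\in[0,1]$. The opinionated agents form $V_1=\{i:\lambda_i>0\}$. The other $n_2$ agents are unopinionated and form $V_2$. Only the biases on $V_1$ matter, and ``the biases'' always means these.

\subsection{Opinion Updating Rule}\label{S3B}
Opinions evolve by $x(t+1)=F(x(t))$, where
\begin{align}
F_i(x)&=\lambda_iu_i+(1-\lambda_i)E_i(x),\label{sys}\\
E_i(x)&=(1-\gamma_i)\Med_i(x;W)+\gamma_i\Med_i(Ax;M).\notag
\end{align}
Here $\Med_i$ uses row $i$ of the indicated matrix and selects the median nearest to $x_i$. This tie rule is stated in \cite{chen} for $W$, and we apply it to $M$ as well. An \emph{equilibrium} is a fixed point of $F$.

\begin{lemma}\label{Ltie}
Append the environments $\{1\},\dots,\{n\}$ to the list. In row $i$ of $W$ add weight $\eps$ to agent $i$, in row $i$ of $M$ give weight $\eps$ to the new environment $\{i\}$, and divide both rows by $1+\eps$. For small $\eps>0$, all rows are tie-free and $F$ is unchanged. A set is a majority exactly when its old weight exceeds $1/2$, or equals $1/2$ and the set contains the index that received $\eps$.
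\end{lemma}

Definitions and theorems refer to the original weights, while proofs use the tie-free ones.

\begin{lemma}\label{Lbasic}
For tie-free weights the following hold.

(i) The median of $y$ is at least $v$ if and only if $\{j:y_j\ge v\}$ is a majority. It is at most $v$ if and only if $\{j:y_j\le v\}$ is a majority.

(ii) Both medians are monotone and commute with adding a constant. The map $F$ is monotone and nonexpansive, and $F_i(x+s\one)=F_i(x)+(1-\lambda_i)s$. If $[a,b]$ contains the biases, $F$ maps $[a,b]^n$ into itself.

(iii) Let $\alpha=\Med_i(x;W)$ and $\beta=\Med_i(Ax;M)$. For nondecreasing convex $\phi:\R\to\R$,
\[
E_i(\phi(x))\ge(1-\gamma_i)\phi(\alpha)+\gamma_i\phi(\beta)\ge\phi(E_i(x)).
\]
Both inequalities reverse for nondecreasing concave $\phi$.
\end{lemma}

In particular, all trajectories are bounded, and an equilibrium exists by Brouwer's theorem.

\subsection{Analyzing Agents with a Common Bias}\label{S3C}
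The following structure is the obstruction to consensus.

\begin{definition}[Closed Cluster]\label{Dclosed}
A nonempty set $P\subseteq V_2$ is a closed cluster if every $i\in P$ satisfies both

(a) $\gamma_i=1$ or $w_i(P)\ge1/2$;

(b) $\gamma_i=0$ or $m_i(\Simp(P))\ge1/2$.
\end{definition}

For sets of unopinionated agents, this relaxes the cohesive influential cluster of \cite{chen}, which also constrains agents outside $P$. If each agent either has $\gamma_i=0$, or has $\gamma_i=1$ and a single environment, it becomes the type-dependent cohesive set of \cite{cheng}. By Lemmas~\ref{Ltie} and~\ref{Lbasic}(i), a closed cluster $P$ satisfies
\begin{equation}\label{frozen}
x=c\text{ on }P\quad\Longrightarrow\quad F(x)=c\text{ on }P
\end{equation}
for every $c\in\R$. To cover distinct biases with the same lemmas, we also need a version relative to an equilibrium.

\begin{definition}[Transfer Maps]\label{Dtransfer}
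Fix an equilibrium $z$ and a level $c\in\R$, and let $Z=\{i\in V_2:z_i=c\}$. For $P\subseteq Z$ put
\begin{align*}
N^+(P)&=P\cup\{j:z_j>c\},\\
Q^+(P)&=\Simp(P)\cup\{k:(Az)_k>c\}.
\end{align*}
Let $g^+(P)$ consist of the agents $i\in Z$ that satisfy both

(a) $\gamma_i=1$ or $w_i(N^+(P))>1/2$;

(b) $\gamma_i=0$ or $m_i(Q^+(P))>1/2$,

\noindent where weight exactly $1/2$ also suffices if $i\in P$. Define $N^-$, $Q^-$ and $g^-$ in the same way, with ``$<c$'' in place of ``$>c$''. A nonempty $P\subseteq Z$, at any level, is an \emph{upper cluster} of $z$ if $P\subseteq g^+(P)$, and a \emph{lower cluster} if $P\subseteq g^-(P)$.
\end{definition}

In the weights of Lemma~\ref{Ltie}, the weight conditions in (a) and (b) say that $N^\pm(P)$ and $Q^\pm(P)$ are majorities. Hence $g^\pm$ preserve inclusion. These maps track which agents can keep up a small displacement from $z$.

\begin{lemma}\label{Lprop}
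Fix $z$ and $c$. For $P\subseteq Z$ let
\[
X^\pm(P)=\{x:\|x-z\|\le\eps,\ x=c\pm\eps\text{ on }P\}.
\]
For small $\eps>0$, $F(X^\pm(P))\subseteq X^\pm(g^\pm(P))$ for all $P$. In particular, if $P$ is an upper (lower) cluster, some equilibrium is strictly above (below) $z$ on $P$.
\end{lemma}

The \emph{upper elimination} at $z$ starts from $U_0=V_2$. If $U_r\ne\emptyset$, take the level $c=\min_{i\in U_r}z_i$, let $P=\{i\in U_r:z_i=c\}$, and delete $P\setminus g^+(P)$ from $U_r$ to obtain $U_{r+1}$. An empty set stays empty. If $z$ has no upper cluster, then $U_{n_2}=\emptyset$. The \emph{lower elimination} uses the maximum and $g^-$.

For a common bias $u$ and $z=u\one$, upper, lower and closed clusters coincide. Both eliminations then delete, in each round, the agents that violate Definition~\ref{Dclosed} with $P=U_r$. No member of a closed cluster is ever deleted, so this is a polynomial-time test for closed clusters. If there is none, the least $d\le n_2$ with $U_d=\emptyset$ is called the \emph{depth} of the system.

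The rate involves two more numbers. When $V_1\neq\emptyset$, let $\lambda=\min_{i\in V_1}\lambda_i$. Let $\eta$ be the smallest positive number among
\[
1-\gamma_i,\qquad\gamma_ia_{kj}\qquad(i\in V_2,\ m_{ik}>0,\ j\in V),
\]
with $\eta=1$ if $V_2=\emptyset$. For fixed $i$ and $k$ these numbers sum to one, so $\eta\in(0,1/2]\cup\{1\}$. Lemma~\ref{Ltie} does not change $\eta$. For an integer $d\ge0$, set $f_0(0)=\dots=f_d(0)=1$ and
\begin{equation}\label{rec}
\begin{aligned}
f_0(t+1)&=(1-\lambda)f_d(t),\\
f_r(t+1)&=\eta f_{r-1}(t)+(1-\eta)f_d(t),\quad1\le r\le d.
\end{aligned}
\end{equation}
Define $\theta_d(t)=f_d(t)$.

\begin{lemma}\label{Ltheta}
For all $t\ge0$, we have $0\le f_0(t)\le\dots\le f_d(t)$ and, with $0^0=1$,
\[
1-\lambda\eta^dt\le\theta_d(t)\le(1-\lambda\eta^d)^{\lfloor t/(d+1)\rfloor}.
\]
\end{lemma}

\begin{lemma}\label{Lrate}
Let $V_1\ne\emptyset$, let $z$ be an equilibrium for arbitrary biases, and let $R\ge0$. If the upper elimination at $z$ has $U_d=\emptyset$ and $x(0)\le z+R\one$, then
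\[
x(t)\le z+\theta_d(t)R\one\qquad\text{for all }t\ge0.
\]
Likewise, if the lower elimination has $U_d=\emptyset$ and $x(0)\ge z-R\one$, then $x(t)\ge z-\theta_d(t)R\one$.
\end{lemma}

\begin{theorem}[Consensus and Optimal Rate]\label{T1}
Let $V_1\ne\emptyset$.

(i) System \eqref{sys} converges to a multiple of $\one$ from every initial state if and only if the biases have a common value $u$ and there is no closed cluster.

(ii) In that case, with $d$ the depth,
\begin{equation}\label{rate}
\|x(t)-u\one\|\le\theta_d(t)\,\|x(0)-u\one\|,\qquad t\ge0.
\end{equation}

(iii) For every possible triple $(d,\lambda,\eta)$, some system with these parameters and some $x(0)\ne u\one$ give equality in \eqref{rate} for all $t$.
\end{theorem}

\begin{proof}
A limit $c\one$ is an equilibrium, so $\lambda_iu_i+(1-\lambda_i)c=c$ and $u_i=c$ on $V_1$. Thus consensus requires a common bias $u$ and can only occur at $u$. If $P$ is a closed cluster and $x(0)=(u+1)\one$, then \eqref{frozen} keeps $P$ at $u+1$. This proves necessity in (i). Sufficiency and (ii) follow from Lemma~\ref{Lrate} at $z=u\one$ and Lemma~\ref{Ltheta}.

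For (iii), take agents $0,\dots,d$, each giving all its environmental weight to the simplex $\{d\}$. Let $\lambda_0=\lambda$, $u_0=0$, $\gamma_0=0$ and $w_{0d}=1$. For $1\le r\le d$, let $\lambda_r=0$, $\gamma_r=1-\eta$ and $w_{r,r-1}=1$. Then $U_r=\{r+1,\dots,d\}$, so the depth is $d$. The smallest positive number among $\eta$ and $1-\eta$ is $\eta$, since $\eta\le1/2$ or $\eta=1$. The system coincides with \eqref{rec}, so $x(0)=\one$ gives $\|x(t)\|=\theta_d(t)$.
\end{proof}

\begin{remark}\label{Rsource}
Theorem III.1 of \cite{chen} assumes both of the following:

(H1) no nonempty $P\subseteq V_2$ has $w_i(P)\ge1/2$ for all $i\in P$;

(H2) $m_i(\Simp(V_1))>1/2$ for all $i\in V$.

\noindent Under (H2), every member of a closed cluster has $\gamma_i=0$, and such a cluster violates (H1). So Theorem~\ref{T1} contains that result. If $0<\gamma_i<1$ on $V_2$, either hypothesis alone excludes closed clusters. In Section~\ref{Eslow} both fail and consensus still holds.
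\end{remark}

\subsection{Analyzing Agents with Distinct Biases}\label{S3D}
For arbitrary biases, closed clusters decide whether the set of equilibria is bounded. Let $u_{\min}$ and $u_{\max}$ be the extreme biases.

\begin{theorem}[Equilibria and Convergence Rate]\label{T2}
Let $V_1\ne\emptyset$, with arbitrary biases.

(i) If there is a closed cluster, the set of equilibria is unbounded. Otherwise there are a least equilibrium $z^-$ and a greatest equilibrium $z^+$, both in $[u_{\min},u_{\max}]^n$, and
\[
\dist(x(t),[z^-,z^+])\le\theta_{n_2}(t)\dist(x(0),[z^-,z^+]).
\]

(ii) For an equilibrium $z$, the following are equivalent: every trajectory converges to $z$; $z$ is the only equilibrium; $z$ has no upper or lower cluster. When they hold,
\[
\|x(t)-z\|\le\theta_{n_2}(t)\,\|x(0)-z\|,\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
(i) Let $P$ be closed, let $c\in\R$, and let $[a,b]$ contain $c$ and the biases. By \eqref{frozen}, $F$ preserves the compact convex set $\{x\in[a,b]^n:x=c\text{ on }P\}$. This set therefore contains an equilibrium, and $c$ was arbitrary.

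Now suppose there is no closed cluster. Let $\bar F\ge F$ be the map obtained by raising all biases to $u_{\max}$. By Theorem~\ref{T1}, every equilibrium satisfies
\[
z=F^t(z)\le\bar F^t(z)\longrightarrow u_{\max}\one.
\]
The sequence $F^t(u_{\max}\one)$ is nonincreasing and stays in $[u_{\min},u_{\max}]^n$. Its limit $z^+$ is an equilibrium, and it dominates all others by monotonicity. By Lemma~\ref{Lprop}, $z^+$ has no upper cluster. Symmetrically, $z^-$ exists and has no lower cluster. Apply Lemma~\ref{Lrate} at $z^+$ and at $z^-$, with $d=n_2$ and $R=\dist(x(0),[z^-,z^+])$.

(ii) The first property clearly implies the second. The second implies the third by Lemma~\ref{Lprop}. The third implies the bound by Lemma~\ref{Lrate}, and the bound implies the first by Lemma~\ref{Ltheta}.
\end{proof}

The system in Theorem~\ref{T1}(iii) has $d=n_2$, so both bounds are optimal in terms of $(n_2,\lambda,\eta)$. In the elementary case $V_2=\emptyset$ there are no clusters and $\theta_0(t)=(1-\lambda)^t$. This removes the hypothesis $(1-\lambda)\gamma_{\max}<\lambda$ from \cite[Thm.~III.2]{chen} and lowers its contraction factor from $(1-\lambda)(1+\gamma_{\max})$ to $1-\lambda$.

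With several equilibria, trajectories may converge to different limits or fail to converge. The next structure separates these cases.

\begin{definition}[Oscillating Pair]
Fix an equilibrium $z$ and a level $c$. Disjoint sets $H,L\subseteq Z$ form an oscillating pair if some agent belongs to $(g^+)^t(H)$ for infinitely many $t$ and also to $(g^-)^t(L)$ for infinitely many $t$.
\end{definition}

The first lemma below is known \cite{sine,ln,lins22}. The second is the key step: although a periodic orbit may involve many opinion levels coupled by averages, one level already witnesses it.

\begin{lemma}\label{Lper}
For every trajectory $x(t)$ there is a periodic trajectory $\xi(t)$, possibly constant, such that $\|x(t)-\xi(t)\|\to0$ exponentially. The constants may depend on the trajectory.
\end{lemma}

\begin{lemma}\label{Lloc}
Let $x(t)$ be a nonconstant periodic trajectory. There are an equilibrium $z$, a level $c$ and $r>0$ such that the sets
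\begin{align*}
H(t)&=\{i\in Z:x_i(t)\ge c+r\},\\
L(t)&=\{i\in Z:x_i(t)\le c-r\}
\end{align*}
satisfy $H(t+1)\subseteq g^+(H(t))$ and $L(t+1)\subseteq g^-(L(t))$ for all $t$. Moreover, some agent belongs to $H(t)$ for infinitely many $t$ and to $L(t)$ for infinitely many $t$.
\end{lemma}

\begin{theorem}[Convergence]\label{T3}
For any parameters, every trajectory of \eqref{sys} converges if and only if no equilibrium has an oscillating pair at any level. In that case each trajectory converges exponentially, with constants that may depend on it.
\end{theorem}

\begin{proof}
Let $(H,L)$ be an oscillating pair, and take $\eps$ as in Lemma~\ref{Lprop}. Let $x(0)$ equal $c+\eps$ on $H$, $c-\eps$ on $L$, and $z$ elsewhere. By that lemma, $x(t)=c+\eps$ on $(g^+)^t(H)$ and $x(t)=c-\eps$ on $(g^-)^t(L)$. Some opinion takes both values infinitely often, so the trajectory does not converge.

Conversely, if some trajectory does not converge, Lemma~\ref{Lper} gives a nonconstant periodic trajectory. Apply Lemma~\ref{Lloc} to it. Since $g^\pm$ preserve inclusion, $H(t)\subseteq(g^+)^t(H(0))$ and $L(t)\subseteq(g^-)^t(L(0))$. Thus $(H(0),L(0))$ is an oscillating pair. The last assertion follows from Lemma~\ref{Lper}.
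\end{proof}

\begin{remark}
The criterion is a finite test. Fix an ordering, with ties allowed, of the numbers $z_j$ and $(Az)_k$. It determines all transfer maps and identifies each median with one of these numbers. Whether an equilibrium has this ordering is therefore a linear feasibility problem. An efficient general test is unlikely. For $\lambda_i=\gamma_i=0$, thresholding makes the question equivalent to convergence of binary majority dynamics from every state, which is PSPACE-complete on directed graphs \cite[Thm.~2]{chistikov}.
\end{remark}

\subsection{Analyzing the Role of the Pairwise Network}\label{S3E}
Some conditions on $W$ control the dynamics for all environments and biases at once. Call $W$ \emph{reciprocal} if there are $\pi_i>0$ such that $C=(\pi_iw_{ij})$ is symmetric. Every undirected weighted graph gives such a matrix after row normalization. A \emph{pinned majority trajectory} is a sequence $s(t)\in\{\pm1\}^n$ in which the agents of some fixed set never change and all others follow $s_i(t+1)=\Med_i(s(t);W)$.

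\begin{lemma}\label{Lenergy}
Suppose the weights are tie-free, $W$ is reciprocal, and $\gamma_i<1$ on $V_2$. For every nonconstant periodic trajectory there are a time $t$ and a vector $e$ with $e^\top Ce<0$, supported on $\{i\in V_2:x_i(t+1)\ne x_i(t)\}$.
\end{lemma}

\begin{theorem}[Arbitrary Environments]\label{T4}
(i) Fix $W$. All trajectories converge, for every choice of environments, $A$, $M$, biases, $\lambda_i\in[0,1]$ and $\gamma_i\in[0,1)$, if and only if every pinned majority trajectory is eventually constant.

(ii) If $W$ is reciprocal and $\gamma_i<1$ on $V_2$, every trajectory converges exponentially to an orbit of period one or two.

(iii) If, in addition to the hypotheses of (ii), the principal submatrix of $C$ on $V_2$ is positive semidefinite, every trajectory converges exponentially to an equilibrium.
\end{theorem}

\begin{proof}
(i) A pinned majority trajectory is a trajectory of \eqref{sys}: take all $\gamma_i=0$, take $\lambda_i=1$ and $u_i=s_i(0)$ on the pinned set, and take $\lambda_i=0$ elsewhere. This proves necessity.

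For sufficiency, suppose some admissible system has an oscillating pair $(H,L)$. Pin $V\setminus Z$, and let $s(0)$ be $1$ on $N^+(H)$ and $-1$ elsewhere. Since $\gamma_i<1$, Definition~\ref{Dtransfer}(a) and induction give $s(t)=1$ on $N^+((g^+)^t(H))$ and $s(t)=-1$ on $N^-((g^-)^t(L))$. So $s(t)$ is not eventually constant. The claim follows from Theorem~\ref{T3}.

(iii) Lemma~\ref{Ltie} replaces $C$ by $(C+\eps\operatorname{diag}(\pi))/(1+\eps)$, which preserves the hypotheses of both (ii) and (iii). By Lemma~\ref{Lenergy} every periodic trajectory is constant. Now apply Lemma~\ref{Lper}.

(ii) Take two copies of all agents and environments of the tie-free system. Let each agent keep its parameters but apply its rows of $W$ and $M$ to the other copy. This is a tie-free system of the form \eqref{sys}, with
\[
\hat F(a,b)=(F(b),F(a)),\qquad
\hat C=\begin{pmatrix}0&C\\C&0\end{pmatrix}.
\]
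A periodic trajectory $x(t)$ of $F$ gives the periodic trajectory
\begin{align*}
\hat x(2k)&=(x(2k),x(2k+1)),\\
\hat x(2k+1)&=(x(2k+2),x(2k+1))
\end{align*}
of $\hat F$. At most one copy moves in each step, and $e^\top\hat Ce=0$ for every $e$ supported on one copy. By Lemma~\ref{Lenergy}, $\hat x$ is constant, so $x(t+2)=x(t)$. Lemma~\ref{Lper} completes the proof.
\end{proof}

For instance, let $C_{ij}$ count the simplices containing both $i$ and $j$, with every agent in some simplex, and obtain $W$ by normalizing the rows of $C$. Then $C$ is a Gram matrix, so (iii) applies whenever $\gamma_i<1$ on $V_2$.

\section{Examples}\label{S4}
\subsection{Exponentially Slow Consensus}\label{Eslow}
Without environments $\eta=1$, and \eqref{rate} halves the error within $O(n/\lambda)$ steps. With environments, exponentially slow consensus occurs even for uniform weights.

Let $n\ge10$. Agent $i$ weights equally all agents $j$ with $|i-j|\le3$. The environments are the triangles $\delta_k=\{k,k+1,k+3\}$ for $1\le k\le n-3$, each with member weights $1/3$. Every agent weights equally the triangles that contain it. Let $V_1=\{1,2,3\}$ with bias $0$, and let all $\gamma_i>0$.

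Both (H1) and (H2) fail, the former for $P=V_2$. Yet there is no closed cluster. Indeed, let $i$ be the least element of a set $P\subseteq V_2$. Of the triangles containing $i$, only $\delta_i$ can lie in $P$, and if $\delta_i$ exists it has weight $1/3$. By Theorem~\ref{T1} the system reaches consensus.

Put $\rho=(\sqrt5-1)/2$, so that $\rho^{-1}+\rho^2=2$, and let $v_i=(1-\rho^{i-3})_+$. The entries of $v$ are nondecreasing. For $4\le i\le n-3$, the pairwise median is $v_i$, and the environmental median is
\[
(v_{i-1}+v_i+v_{i+2})/3=v_i.
\]
For $i\le3$ we have $F_i(v)\ge0=v_i$. For $i\ge n-2$ we have $F_i(v)\ge v_{n-5}\ge v_i-\rho^{n-8}$. Hence $F(v)\ge v-\rho^{n-8}\one$. Starting from $x(0)=\one\ge v$, Lemma~\ref{Lbasic}(ii) gives
\[
x_n(t)\ge v_n-t\rho^{n-8}\ge1-(t+1)\rho^{n-8}.
\]
Halving the error therefore takes at least $\frac12(1.618)^{n-8}-1$ steps.

\subsection{Oscillation with Distinct Biases}
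Let $n=4$ and $w_{ij}=1/3$ for $j\ne i$. Agents $1$ and $2$ have $\lambda_i=1$ and biases $-1$ and $1$. Agents $3$ and $4$ are unopinionated. The environments are the four vertices. Rows $3$ and $4$ of $M$ equal those of $W$, and $m_{11}=m_{22}=1$. Both (H1) and (H2) hold. However, for all sensitivities and all $a,b\in[-1,1]$,
\[
F(-1,1,a,b)=(-1,1,b,a).
\]
With distinct biases, the hypotheses of \cite{chen} thus imply neither uniqueness nor convergence. The example also attains the period two allowed by Theorem~\ref{T4}(ii).

Neither hypothesis of Theorem~\ref{T4}(ii) can be dropped. Unopinionated agents can copy one another around a directed cycle of any length, either through $W$ with $\gamma_i=0$, or through vertex environments with $\gamma_i=1$ and any $W$.

\section{Conclusion}\label{S5}
This work answers the two questions of \cite{chen} on exact consensus conditions and on convergence with distinct biases. For a common bias, closed clusters are the only obstruction to consensus, and the recursion \eqref{rec} gives the exact worst-case error. For arbitrary biases, oscillating pairs are the only obstruction to convergence. Environments can slow consensus exponentially, but they cannot create periods above two on a reciprocal network that no unopinionated agent ignores.

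When there are several equilibria, the exponential rates in Theorems~\ref{T3} and~\ref{T4} are not explicit. Finding optimal rates in that regime, and treating complexes that change over time, remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma \ref{Ltie}}
In both cases we have a vector $y$, old weights $\omega$, and an index $o$ with $y_o=x_i$ that receives the extra weight. The new weight of a set $S$, minus $1/2$, has the sign of $\omega(S)-1/2\pm\eps/2$, with the plus sign exactly when $o\in S$. For small $\eps$ this proves that there are no ties and that the majorities are as described.

Let $v$ be the old median nearest to $y_o$. The set $\{j:y_j>v\}$ has old weight at most $1/2$. If it had weight $1/2$ and contained $o$, every number slightly above $v$ would be an old median nearer to $y_o$. So this set is not a majority. By symmetry, neither is $\{j:y_j<v\}$. Hence $v$ is the new median.

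\subsection{Proof of Lemma \ref{Lbasic}}
Let $v^*$ be the median. The sets $\{j:y_j<v^*\}$ and $\{j:y_j>v^*\}$ have weight below $1/2$. If $v\le v^*$, then $\{j:y_j\ge v\}$ contains the complement of the first set. If $v>v^*$, it is contained in the second. Together with the symmetric argument, this proves (i). Consequently,
\begin{equation}\label{maxmin}
v^*=\max_{S\text{ a majority}}\ \min_{j\in S}y_j.
\end{equation}
So the median is monotone and commutes with every nondecreasing scalar function. Since $A$ is row-stochastic, $F$ is monotone and satisfies the stated identity. Applying $F$ to $y-\|x-y\|\one\le x\le y+\|x-y\|\one$ gives nonexpansiveness. Also $F(a\one)\ge a\one$ and $F(b\one)\le b\one$, which completes (ii).

For (iii), Jensen's inequality gives $A\phi(x)\ge\phi(Ax)$. Hence $\Med_i(A\phi(x);M)\ge\phi(\beta)$, while $\Med_i(\phi(x);W)=\phi(\alpha)$. This is the first inequality, and the second is convexity. The concave case is symmetric.

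\subsection{Proof of Lemma \ref{Lprop}}
Let $2\eps$ be at most every nonzero number among $|z_j-c|$ and $|(Az)_k-c|$. For $x\in X^+(P)$, every agent in $N^+(P)$ and every environment in $Q^+(P)$ has opinion at least $c+\eps$. By Lemma~\ref{Lbasic}(i), $F_i(x)\ge c+\eps$ for $i\in g^+(P)$. Nonexpansiveness gives $\|F(x)-z\|\le\eps$, so $F(x)\in X^+(g^+(P))$.

If $P\subseteq g^+(P)$, then $F$ preserves the nonempty compact convex set $X^+(P)$, which therefore contains an equilibrium. The lower case is symmetric.

\subsection{Proof of Lemma \ref{Ltheta}}
The recursion is linear with nonnegative coefficients, and $f(1)\le f(0)$. So each $f_r$ is nonnegative and nonincreasing in $t$. It follows that $f_0(t)\ge(1-\lambda)f_d(t)$, and for $d\ge1$,
\[
f_1(t+1)\ge(1-\lambda\eta)f_d(t)\ge f_0(t+1).
\]
For $1\le r<d$, the inequality $f_{r-1}(t)\le f_r(t)$ implies $f_r(t+1)\le f_{r+1}(t+1)$. The ordering follows by induction on $t$.

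Since $f_d\le1$, induction on $r$ gives $f_r(r+1)\le1-\lambda\eta^r$. By the ordering, $f(d+1)\le(1-\lambda\eta^d)f(0)$. Iterating proves the upper bound.

Finally, each $b_r=1-f_r$ is nondecreasing in $t$. We have $b_0(t+1)\le\lambda+b_d(t)$ and
\[
b_r(t+1)\le\eta b_{r-1}(t+1)+(1-\eta)b_d(t).
\]
Induction on $r$ gives $b_r(t+1)\le\lambda\eta^r+b_d(t)$. Taking $r=d$ yields $b_d(t)\le\lambda\eta^dt$.

\subsection{Proof of Lemma \ref{Lrate}}
Negating all opinions and biases exchanges the two statements, so we prove the first. Consider one round of the upper elimination, with current set $U$, lowest level $c$ and $P=\{j\in U:z_j=c\}$. Let $i\in P\setminus g^+(P)$, and put $\alpha=\Med_i(z;W)$ and $\beta=\Med_i(Az;M)$. Then $c=(1-\gamma_i)\alpha+\gamma_i\beta$.

\emph{Step 1.} At least one of the following holds:

(A) $\gamma_i<1$, and $\{j\notin U:z_j\le\alpha\}$ is a majority for $i$;

(B) $\gamma_i>0$, and $\{k:\delta_k\not\subseteq U,\ (Az)_k\le\beta\}$ is a majority for $i$.

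Recall that $z\ge c$ on $U$. If $\gamma_i<1$ and $\alpha<c$, then (A) follows from Lemma~\ref{Lbasic}(i). If $\gamma_i>0$ and $\beta<c$, then (B) follows in the same way, because $\delta_k\subseteq U$ implies $(Az)_k\ge c$.

Otherwise each median with a positive coefficient is at least $c$, and therefore equals $c$. Since $i\notin g^+(P)$, one of the conditions in Definition~\ref{Dtransfer} fails. If (a) fails, then $\gamma_i<1$ and $\{j\notin P:z_j\le c\}$ is a majority. This set is disjoint from $U$, so (A) holds. If (b) fails, then $\gamma_i>0$ and $\{k:\delta_k\not\subseteq P,\ (Az)_k\le c\}$ is a majority. A simplex inside $U$ with average at most $c$ lies inside $P$, so (B) holds.

\emph{Step 2.} Let $b\le B$, and suppose $x-z\le B$ on $V$ and $x-z\le b$ outside $U$. We claim that
\begin{equation}\label{step}
F_i(x)-z_i\le\eta b+(1-\eta)B.
\end{equation}
In any case, the two medians at $x$ are at most $\alpha+B$ and $\beta+B$. In case (A) the first is at most $\alpha+b$, and $1-\gamma_i\ge\eta$ gives \eqref{step}. In case (B), discard the environments of zero weight from the majority. Each remaining $\delta_k$ has a member $j\notin U$, so
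\[
(Ax)_k\le\beta+B-a_{kj}(B-b)\le\beta+B-\frac{\eta}{\gamma_i}(B-b).
\]
The second median obeys the same final bound, which again gives \eqref{step}.

\emph{Step 3.} We show by induction on $t$ that
\[
x_j(t)-z_j\le Rf_r(t)\qquad(j\notin U_r,\ 0\le r\le d).
\]
This holds at $t=0$. Assume it at time $t$. Since $U_d=\emptyset$, we have $x(t)\le z+Rf_d(t)\one$. For $j\in V_1$, Lemma~\ref{Lbasic}(ii) gives $x_j(t+1)-z_j\le Rf_0(t+1)$. For $j\in U_{r-1}\setminus U_r$, apply \eqref{step} with $b=Rf_{r-1}(t)$ and $B=Rf_d(t)$ to get $x_j(t+1)-z_j\le Rf_r(t+1)$. The ordering in Lemma~\ref{Ltheta} completes the induction. The case $r=d$ is the assertion.

\subsection{Proof of Lemma \ref{Lper}}
We use the following published theorem; see \cite{sine} and \cite[Ch.~4]{ln}. If $D\subset\R^n$ is compact and $T:D\to D$ is nonexpansive in the infinity norm, then for each $x\in D$ there is an integer $q\ge1$ such that $T^{kq}(x)$ converges as $k\to\infty$.

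Applied on an invariant cube, it gives $x(kq)\to\xi$ with $F^q(\xi)=\xi$. Put $\xi(t)=F^t(\xi)$. The exponential speed is a special case of \cite{lins22}, and we include the short argument.

By \eqref{maxmin}, the map $G(v)=F^q(\xi+v)-\xi$ is continuous and piecewise affine with finitely many polyhedral pieces. It is nonexpansive and fixes $0$. Hence on some invariant ball $\|v\|\le\sigma$ it satisfies $G(sv)=sG(v)$ for $0\le s\le1$. Let $K$ be the set of $v$ in this ball with $G^k(v)\to0$. It is invariant, and it is compact by nonexpansiveness. By Dini's theorem there is $N$ with $\|G^N(v)\|\le\sigma/2$ on $K$. For nonzero $v\in K$, homogeneity gives $\sigma v/\|v\|\in K$, and so $\|G^N(v)\|\le\|v\|/2$. Finally, $x(kq)-\xi\in K$ for large $k$, and $\|x(t)-\xi(t)\|$ is nonincreasing. Exponential decay follows.

\subsection{Proof of Lemma \ref{Lloc}}
Let $\overline x_j$ and $\underline x_j$ be the largest and smallest values of $x_j(t)$, and put $2r=\max_j(\overline x_j-\underline x_j)>0$. Among the agents attaining this maximum, choose $i_0$ with the largest midpoint $c=(\overline x_{i_0}+\underline x_{i_0})/2$. Subtracting $c$ from all opinions and biases, we may assume $c=0$.

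For $0<\eps<1$, define the increasing functions
\[
\phi(s)=s+\eps s_+,\qquad\psi(s)=s-\eps s_+.
\]
The first is convex and the second is concave. For positive weights $\omega_j$ they have the following property.

$(*)$ If $\sum\omega_js_j\ge0$, then $\sum\omega_j\phi(s_j)\ge0$. If $\sum\omega_js_j\le0$, then $\sum\omega_j\psi(s_j)\le0$. In either case, equality in the conclusion forces all $s_j=0$.

Indeed, equality forces $\sum\omega_js_j=\sum\omega_j(s_j)_+=0$.

\emph{Step 1: construction of $z$.} Put
\[
p=\phi(\overline x-r\one),\qquad q=\psi(\underline x+r\one).
\]
(At $\eps=0$, the box $[p,q]$ is the set of Chebyshev centers of the orbit, a standard invariant set for nonexpansive maps.) If agent $j$ has range $2r$, then $\overline x_j-r=\underline x_j+r\le0$ by the choice of $i_0$, so $p_j=q_j$. In particular, $p_{i_0}=q_{i_0}=0$. For all other agents, $p_j<q_j$ when $\eps$ is small. Fix $\eps$ so small that $p\le q$ and, for all $i\in V_1$,
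\begin{equation}\label{slack}
p_i<\overline x_i-(1-\lambda_i)r,\qquad q_i>\underline x_i+(1-\lambda_i)r.
\end{equation}

For every $t$ we have $p\ge\phi(x(t)-r\one)\ge x(t)-r\one$. By Lemma~\ref{Lbasic},
\[
F_i(p)\ge\begin{cases}\phi(x_i(t+1)-r),&i\in V_2,\\x_i(t+1)-(1-\lambda_i)r,&i\in V_1.\end{cases}
\]
Maximizing over a period and using \eqref{slack} gives $F(p)\ge p$, strictly on $V_1$. Similarly, $q\le\psi(x(t)+r\one)\le x(t)+r\one$ gives $F(q)\le q$, strictly on $V_1$. So $F$ preserves $[p,q]$, and this box contains an equilibrium $z$. It satisfies
\begin{equation}\label{strict}
p_i<z_i<q_i\qquad(i\in V_1).
\end{equation}
Since $p_{i_0}=z_{i_0}=0$, we get $i_0\in Z$. This agent takes the values $r$ and $-r$ in every period, which proves the last assertion of the lemma.

\emph{Step 2: the sets $H(t)$.} Fix $t$ and let $v=x(t)-r\one$, so that $z\ge p\ge\phi(v)$.

(a) If $v_j\ge0$, then $j\in N^+(H(t))$. Indeed, $z_j\ge p_j\ge0$. Either $z_j>0$, or $z_j=p_j=0$. In the latter case $j\in V_2$ by \eqref{strict}, so $j\in H(t)$.

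(b) If $(Av)_k\ge0$, then $k\in Q^+(H(t))$. Indeed, $(*)$ gives $(Az)_k\ge(A\phi(v))_k\ge0$. If $(Az)_k>0$ we are done. Otherwise $(*)$ gives $v=0$ on $\delta_k$. Then $z\ge0$ on $\delta_k$ with average zero, so $z=0$ there. By (a), $\delta_k\subseteq H(t)$.

(c) Let $i\in H(t+1)$, and put $\alpha=\Med_i(v;W)$ and $\beta=\Med_i(Av;M)$. Then $(1-\gamma_i)\alpha+\gamma_i\beta=x_i(t+1)-r\ge0$. On the other hand, Lemma~\ref{Lbasic}(iii) gives
\[
0=z_i=E_i(z)\ge(1-\gamma_i)\phi(\alpha)+\gamma_i\phi(\beta).
\]
By $(*)$, $\alpha=0$ if $\gamma_i<1$, and $\beta=0$ if $\gamma_i>0$. In the first case $\{j:v_j\ge0\}$ is a majority for $i$, and in the second $\{k:(Av)_k\ge0\}$ is. By (a) and (b), $i\in g^+(H(t))$.

\emph{Step 3: the sets $L(t)$.} Now let $v=x(t)+r\one$, so that $z\le q\le\psi(v)$. If $v_j\le0$, then $z_j\le q_j\le0$, and \eqref{strict} gives $j\in N^-(L(t))$. If $(Av)_k\le0$, then $(Az)_k\le0$ by $(*)$, and equality forces $v=z=0$ on $\delta_k$. Hence $k\in Q^-(L(t))$.

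For $i\in L(t+1)$, the medians $\alpha,\beta$ at $v$ satisfy
\[
(1-\gamma_i)\alpha+\gamma_i\beta\le0=z_i\le(1-\gamma_i)\psi(\alpha)+\gamma_i\psi(\beta).
\]
By $(*)$, each median with a positive coefficient is zero. As in (c), it follows that $i\in g^-(L(t))$.

\subsection{Proof of Lemma \ref{Lenergy}}
Take $H(t)$ and $L(t)$ from Lemma~\ref{Lloc}. Let $s(0)$ be $1$ on $N^+(H(0))$ and $-1$ elsewhere, and define
\[
s_i(t+1)=\begin{cases}1,&i\in H(t+1),\\-1,&i\in L(t+1),\\s_i(t),&\text{otherwise}.\end{cases}
\]
Then $s(t)=1$ on $N^+(H(t))$ and $s(t)=-1$ on $N^-(L(t))$ for all $t$. The increment $e(t)=s(t+1)-s(t)$ is nonzero for infinitely many $t$.

If $e_i(t)>0$, then $i\in H(t+1)\setminus H(t)$, so $i\in V_2$ and $x_i(t+1)\ne x_i(t)$. Since $i\in g^+(H(t))$ and $\gamma_i<1$, the set $N^+(H(t))$ is a majority for $i$, and therefore $(Cs(t))_i>0$. The case $e_i(t)<0$ is symmetric. Thus $e(t)$ has the required support, and $e(t)^\top Cs(t)>0$ whenever $e(t)\ne0$.

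Let $\Phi(t)=s(t)^\top Cs(t)$. Since $C$ is symmetric,
\[
\Phi(t+1)-\Phi(t)=2e(t)^\top Cs(t)+e(t)^\top Ce(t).
\]
If the last term were never negative, $\Phi$ would be nondecreasing and would increase strictly infinitely often. This is impossible, because $\Phi$ takes finitely many values.

\end{document}
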